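# Capacity Region of Proactive VoD over Memoryless Broadcast Channels with Equal Client Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic video-on-demand (VoD) broadcasting is usually designed for one spectral efficiency, so the weakest client sets the waiting time of all. We show that this loss is avoidable. For clients with equal cache sizes, possibly zero, we determine the achievable waiting times over any discrete memoryless or Gaussian broadcast channel with any finite number of client classes. Caches and transmissions may be coded arbitrarily, channel blocks are long, and buffers are unlimited. If the channels share a capacity-achieving input, as Gaussian and erasure channels do, one broadcast gives every class the smallest waiting time it could obtain if it were served alone. For $K$ erasure channels, protecting each video segment separately can require nearly $K$ times the bandwidth. For unequal caches, we find the exact region when the waiting times are equal and when the channels are equal. In all remaining cases we approximate it to within the peak playback rate of the library.

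## I. Introduction

A proactive VoD system repeats its videos on a broadcast channel, and clients tune in whenever they wish. Early segments are repeated often and late segments rarely. As a result, the waiting time falls exponentially with the rate at which a client can receive.

This makes unequal channels expensive. Suppose that one client can receive at twice the playback rate and another at eight times the playback rate. For a two-hour video, a broadcast designed for the first gives a waiting time of 19 minutes. A broadcast designed for the second gives 2.4 seconds, but the first client cannot decode it. It is natural to expect a tradeoff between the two. We prove that, on Gaussian and erasure channels, both waiting times are achievable with the same signal.

### A. Related Work

For a common link, the basic schemes are harmonic broadcasting [2], polyharmonic broadcasting [3] and greedy equal bandwidth broadcasting (GEBB) [4]. Engebretsen and Sudan [5] gave an information-theoretic proof that the harmonic bandwidth is necessary. Our starting point is the work of Feng, Chen and Liu [1], who combine GEBB with client caching in a wireless network. For a video of size $L$ and bitrate $r$, with cache size $C$ and bandwidth $b$, their mechanism CCE-GEBB has waiting time

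$$
d=\left(\frac{L-Ce^{f_Bb/r}}{r\,(e^{f_Bb/r}-1)}\right)^{+}. \tag{1}
$$

Here $f_B$ is a spectral efficiency that all covered clients must support.

For lossy links, reliable periodic broadcast [6] applies an erasure code to each segment. Priority encoding transmission [7] shows that separate protection is essentially optimal when guarantees depend only on the number of packets received. Limited or unequal reception bandwidth, where a client chooses among noiseless streams, is studied in [8], [9].

Two ideas from information theory are closest to ours. Shulman and Feder [10] showed that receivers of a single file can each finish in the time dictated by their own mutual information. Tuncel [11] showed that receivers with different side information can decode one random codeword over different channels. The latter idea appears in cache-aided networks as piggyback coding [12], where a weak receiver is compensated by its cache. Our mechanism uses such codewords. However, the weak client has no extra cache, and it must meet a whole sequence of deadlines from an arbitrary arrival time.

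### B. Motivation and Contributions

To our knowledge, two questions have remained open. *Q1: Which waiting times can one proactive broadcast offer to clients with different channels? Q2: How does the answer change when their caches also differ?* Our contributions are as follows.

- **Capacity region for equal caches.** Waiting times are jointly achievable exactly when each class satisfies its own single-class bound under a common input distribution (Theorem 1). The channels need not be degraded, and the videos may have variable bitrate. On Gaussian channels, (1) holds for every class with its own capacity in place of $f_Bb$.
- **A new delivery mechanism.** By the time a client needs a segment, it has decoded all earlier ones. We use them as side information. The extra data needed by a stronger client can always be paired with data for weaker clients that lies no earlier in the video, and it then costs the weaker clients nothing.
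- **Unequal caches.** The single-class bounds remain sufficient for equal waiting times. For distinct chunk deadlines, we characterize all cases in which they are sufficient on every channel (Theorem 2). For a common channel, a linear program gives the exact region (Theorem 3). In general, a margin of one peak playback rate suffices (Theorem 4).

### C. Organization

Section II gives the model. Sections III and IV treat equal and unequal caches. Section V compares the mechanism with conventional designs, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Time is divided into slots of $n$ channel uses. All sizes are normalized by $n$.

### A. Server Module

The library consists of independent, uniformly distributed chunks $W_1,\dots,W_N$. Chunk $m$ has size $w_m>0$ and an integer deadline $t_m\ge1$. A client that does not wait needs it within $t_m$ slots of its request. We index the chunks so that $t_1\le\dots\le t_N$, and write $W_{<m}=(W_1,\dots,W_{m-1})$. The *peak playback rate* is

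$$
r=\max_t\sum_{m:\,t_m=t}w_m .
$$

A constant bitrate video has $t_m=m$ and $w_m=r$. A file to be downloaded has all $t_m$ equal.

Several videos are described by merging their chunk lists, and a video-dependent waiting time may be included in $t_m$. Merging loses nothing. Neither the broadcast nor the cache depends on the request, so a client that can play any video on time can decode all of them on time.

### B. Network Module

There is no uplink. In slot $s=1,2,\dots$, the server sends a block $X_s$ of $n$ channel inputs, which is an arbitrary function of the library. The sequence need not be periodic.

Clients belong to $K$ classes, and class $k$ observes the input through its own memoryless channel. Either all channels have finite alphabets, or all are additive white Gaussian noise channels with a power constraint on each slot. We write $I_k(P)$ for the mutual information of channel $k$ under input distribution $P$. In the Gaussian case, $P$ always denotes the Gaussian input of full power.

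### C. Client Module

Class $k$ has a cache size $C_k<\sum_m w_m$ and an integer waiting time $d_k\ge0$. Its cache content $Z_k$ is an arbitrary function of the library. Put

$$
T_{k,m}=t_m+d_k,\qquad \Pi=\max_{k,m}T_{k,m}.
$$

A client arriving at the start of slot $s$ knows $s$ and has an unlimited buffer. It must decode $W_m$ from $Z_k$ and its outputs in slots $s,\dots,s+T_{k,m}-1$.

The pairs $(C_k,d_k)_{k\le K}$ are *achievable* if, for every $\varepsilon>0$, there are an $n$ and a scheme such that:

- chunk $m$ has a length within $n\varepsilon$ of $nw_m$ bits;
- cache $k$ has at most $n(C_k+\varepsilon)$ bits;
- the error probability is at most $\varepsilon$ for every class, chunk and arrival slot.

If the cache holds the earliest data, the uncached size of chunk $m$ is

$$
v_m(C)=\min\{w_m,\,(w_1+\dots+w_m-C)^+\}.
$$

We define the *harmonic profile* and its total rate by

$$
\rho_m(C,d)=\frac{v_m(C)}{t_m+d},\qquad \Phi(C,d)=\sum_{m=1}^N\rho_m(C,d). \tag{2}
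$$

## III. VoD Delivery with Equal Cache Sizes

We first bound what each class can achieve. We then present a mechanism that meets all these bounds together.

### A. Single-Class Bound

**Lemma 1.** *If $(C_k,d_k)_{k\le K}$ is achievable, there is an input distribution $P$ with the following property. Each class $k$ has a nonnegative array $(z_{m,\tau})_{m\le N,\,\tau\le\Pi}$ such that, with $S_m(\tau)=\sum_{i\ge m}z_{i,\tau}$,*

$$
\sum_{\tau}z_{m,\tau}\le w_m\quad\text{for all }m, \tag{3}
$$

$$
S_m(1)\ge S_m(2)\ge\dots\ge S_m(\Pi)\quad\text{for all }m, \tag{4}
$$

$$
S_1(1)\le I_k(P), \tag{5}
$$

$$
\sum_m\Big(w_m-\sum_{\tau\le T_{k,m}}z_{m,\tau}\Big)\le C_k. \tag{6}
$$

*Classes with the same channel have the same array.*

*Proof:* See Appendix A. ∎

The entry $z_{m,\tau}$ is the new information about chunk $m$ in the $\tau$-th slot after arrival, given the earlier chunks. The next result extends the bound of [5] to noisy channels and coded caches.

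**Proposition 1.** *If $(C_k,d_k)_{k\le K}$ is achievable, there is an input distribution $P$ with*

$$
\Phi(C_k,d_k)\le I_k(P)\qquad\text{for all }k. \tag{7}
$$

*Proof:* Fix $k$ and write $T_m=T_{k,m}$. Let

$$
u_m=\sum_{\tau\le T_m}z_{m,\tau},\qquad A_m(T)=\frac1T\sum_{\tau\le T}S_m(\tau),
$$

with $A_{N+1}=0$ and $T_{N+1}=T_N$. By (4), each $A_m$ is nonincreasing. Hence

$$
\frac{u_m}{T_m}=A_m(T_m)-A_{m+1}(T_m)\le A_m(T_m)-A_{m+1}(T_{m+1}). \tag{8}
$$

By (3) and (6), $0\le u_m\le w_m$ and $\sum_m(w_m-u_m)\le C_k$. Since $T_m$ is nondecreasing, $\sum_m u_m/T_m$ is minimized under these constraints by $u_m=v_m(C_k)$. Summing (8) gives

$$
\Phi(C_k,d_k)\le\sum_m\frac{u_m}{T_m}\le A_1(T_1)\le A_1(1)\le I_k(P). \tag{9}
$$

This proves (7). ∎

### B. Prefix-Masked Delivery Mechanism

Consider a parity packet $a$ of an early chunk and a parity packet $b$ of a later chunk. Suppose that the server sends $b$ and $a\oplus b$. A strong client receives both packets and obtains $a$ and $b$. A weak client receives only one. If that one is $a\oplus b$, the client stores it, decodes the early chunk from other packets, computes $a$, and obtains $b$. Thus $b$ is protected as well as by repetition, and $a$ reaches the strong client for free.

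To use this throughout the broadcast, all the extra data for stronger clients must be paired in the right order. The following condition guarantees such a pairing.

**Definition 1.** A finite family of nonzero vectors in $\mathbb R_{\ge0}^N$ is *nested* if its distinct members can be listed as $\rho^{(1)}\le\dots\le\rho^{(G)}$, coordinatewise, so that the following holds. Put $\rho^{(0)}=0$ and write

$$
\rho^{(g)}-\rho^{(g-1)}=\delta_g\pi^g,
$$

where $\delta_g>0$ and $\pi^g$ is a probability vector. Then, for every $m$, the tail $\sum_{i\ge m}\pi^g_i$ is nonincreasing in $g$.

In words, each further layer of rate is spent on stochastically earlier chunks. For a nested family, the mechanism has three steps.

*1) Subchannels.* For $u\in(0,1]$, let

$$
m_g(u)=\max\Big\{m:\sum_{i\ge m}\pi_i^g\ge u\Big\}.
$$

Cut $(0,1]$ into $J\le GN$ intervals on which all these functions are constant. Let interval $j$ have length $\beta_j$ and values $m_{j,g}$. It receives a fraction $\beta_j$ of each slot. By Definition 1,

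$$
m_{j,1}\ge m_{j,2}\ge\dots\ge m_{j,G}. \tag{10}
$$

The set $\{u:m_h(u)=m\}$ has length $\pi_m^h$, so

$$
\sum_{h\le g}\ \sum_{j:\,m_{j,h}=m}\beta_j\delta_h=\rho_m^{(g)}. \tag{11}
$$

*2) Encoding.* In each slot, subchannel $j$ carries $G$ packets. Packet $(j,g)$ is a hash of chunk $m_{j,g}$, of normalized size $\beta_j\delta_g$. The whole tuple of $G$ packets selects one codeword. The rate of this codebook may far exceed the capacity of a weak client.

*3) Decoding.* A client stores its channel outputs and decodes the chunks in order. Each decoded chunk fixes some packets and so shrinks the codebooks that remain to be searched.

**Proposition 2.** *Let $\rho^1,\dots,\rho^K$ be a nested family. Suppose that, for one input distribution $P$ and all $k,m$,*

$$
\rho^k_m\ge\rho_m(C_k,d_k),\qquad \sum_i\rho^k_i\le I_k(P).
$$

*Then $(C_k,d_k)_{k\le K}$ is achievable with a periodic broadcast and uncoded prefix caches.*

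*Proof:* See Appendix B. ∎

### C. Capacity Region

Harmonic profiles with a common cache size are always nested. This gives the main result.

**Theorem 1.** *Suppose that all classes have the same cache size $C$. Then the waiting times $d_1,\dots,d_K$ are achievable if and only if there is an input distribution $P$ such that*

$$
\sum_{m=1}^N\frac{v_m(C)}{t_m+d_k}\le I_k(P)\qquad\text{for all }k.
$$

*In particular, if one input distribution achieves the capacity of every channel, all classes simultaneously attain their individually optimal waiting times.*

*Proof:* Necessity is Proposition 1. For sufficiency, list the distinct waiting times as $d_{(1)}>\dots>d_{(G)}$. The corresponding profiles (2) increase coordinatewise. Their normalized increments satisfy

$$
\pi_m^1\propto\frac{v_m(C)}{t_m+d_{(1)}},\qquad
\pi_m^g\propto\frac{v_m(C)}{(t_m+d_{(g)})(t_m+d_{(g-1)})}\quad(g\ge2).
$$

On their common support,

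$$
\frac{\pi_m^2}{\pi_m^1}\propto\frac1{t_m+d_{(2)}},\qquad
\frac{\pi_m^{g+1}}{\pi_m^g}\propto\frac{t_m+d_{(g-1)}}{t_m+d_{(g+1)}}\quad(g\ge2).
$$

Both ratios are nonincreasing in $m$. Hence $\pi_m^{g+1}-\pi_m^g$ is first nonnegative and then nonpositive. Its sum is zero, so all its tails are nonpositive. The profiles are therefore nested, and Proposition 2 applies. ∎

**Remark 1.** Consider one constant bitrate video of $L$ bits, and measure rates in bits per second. As the slot duration tends to zero, (2) becomes

$$
\Phi(C,d)=r\ln\frac{L+rd}{C+rd}.
$$

On Gaussian or erasure channels with capacities $c_k$, Theorem 1 then gives, for all classes at once,

$$
d_k=\left(\frac{L-Ce^{c_k/r}}{r\,(e^{c_k/r}-1)}\right)^+. \tag{12}
$$

The mechanism can also be run for each video separately, under any fixed cache-bandwidth allocation such as that of [1]. Each class then obtains (1) for every video with its own spectral efficiency.

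**Remark 2.** If all deadlines are equal and $C=0$, Theorem 1 reduces to the static broadcasting condition of [10].

## IV. VoD Delivery with Unequal Cache Sizes

A class is described by its channel, its cache size and its waiting time. Section III gives the exact region when the cache size is common. We now do the same when either of the other two is common, and then treat the general case.

### A. Equal Waiting Times and the Role of Nesting

**Theorem 2.**

*a) If all waiting times are equal, then $(C_k,d_k)_{k\le K}$ is achievable if and only if (7) holds for some $P$.*

*b) Suppose that $t_1<\dots<t_N$, and fix arbitrary pairs $(C_k,d_k)_{k\le K}$. Condition (7) is sufficient for achievability on every family of channels if and only if the profiles $\rho(C_k,d_k)$ are nested.*

*Proof:* For a), list the distinct cache sizes in decreasing order. The first profile covers the data beyond the largest cache. Each later increment covers the data between two consecutive cache boundaries. Every chunk in the support of $\pi^{g+1}$ is thus no later than every chunk in the support of $\pi^g$. The profiles are nested, and Propositions 1 and 2 apply.

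For b), the "if" part is Proposition 2. The "only if" part is proved in Appendix C. ∎

In case a), the masks are already in the weaker clients' caches. The achievability part is then an application of the idea of [11], [12].

### B. Equal Channels

**Theorem 3.** *Suppose that all classes have the same channel, of capacity $c$. Then $(C_k,d_k)_{k\le K}$ is achievable if and only if a single nonnegative array $z$ satisfies (3), (4), $S_1(1)\le c$, and (6) for every $k$. Uncoded caches and Reed–Solomon carousels, protected by one channel code, attain the whole region.*

*Proof:* Necessity is Lemma 1. For sufficiency, see Appendix D. ∎

**Remark 3.** This region can be strictly smaller than the one given by (7). Take $w=(1,1)$, $t=(1,2)$, and two classes with $(C,d)=(0,2)$ and $(1,0)$. Separately, they need capacities $7/12$ and $1/2$.

Together they need $5/8$. Indeed, the first class forces $3c\ge2-z_{2,4}$, and the second forces $c\ge1-z_{2,2}$. Constraints (3) and (4) give $z_{2,2}+z_{2,4}\le1/2$, so $4c\ge5/2$. Equality is attained by

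$$
z_{1,\cdot}=\left(\tfrac14,\tfrac14,\tfrac12,0\right),\qquad z_{2,\cdot}=\left(\tfrac38,\tfrac38,\tfrac18,\tfrac18\right).
$$

### C. Arbitrary Channels, Caches and Waiting Times

The loss seen in Remark 3 does not grow with the number of classes or the length of the videos.

**Theorem 4.** *The pairs $(C_k,d_k)_{k\le K}$ are achievable whenever some input distribution $P$ satisfies*

$$
\Phi(C_k,d_k)+r\le I_k(P)\qquad\text{for all }k.
$$

*Proof:* Let $\sigma_k$ be the deadline of the first chunk with $v_m(C_k)>0$. Put

$$
\kappa_k=\sigma_k+d_k,\qquad \rho_m^k=\frac{w_m}{\max(t_m,\kappa_k)}.
$$

We check the three hypotheses of Proposition 2.

First, if $v_m(C_k)>0$, then $t_m\ge\sigma_k$ and so $t_m+d_k\ge\max(t_m,\kappa_k)$. Hence $\rho^k_m\ge\rho_m(C_k,d_k)$.

Second, chunks with $t_m>\sigma_k$ are entirely uncached, and the chunks with any one deadline have total size at most $r$. Therefore

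$$
\sum_m\rho_m^k-\Phi(C_k,d_k)\le r\left[\frac{\sigma_k}{\kappa_k}+\sum_{t>\sigma_k}\left(\frac1{\max(t,\kappa_k)}-\frac1{t+d_k}\right)\right]=r,
$$

because the series has nonnegative terms and telescopes to $d_k/\kappa_k$.

Third,

$$
\rho_m^k=\int_{\kappa_k}^\infty w_m\mathbf 1\{t_m\le y\}\,\frac{dy}{y^2}.
$$

For $y\ge t_1$, let $Q_y$ be the distribution proportional to $w_m\mathbf 1\{t_m\le y\}$. Its tails are nondecreasing in $y$. List the distinct values of $\kappa_k$ as $\kappa_{(1)}>\kappa_{(2)}>\cdots$, with $\kappa_{(0)}=\infty$. Then $\pi^g$ is a mixture of the $Q_y$ with $\kappa_{(g)}\le y<\kappa_{(g-1)}$. Its tails are thus nonincreasing in $g$, and the family is nested. ∎

## V. Performance Evaluation

We consider one constant bitrate video, no caches, and erasure channels. All figures are evaluations of the formulas in the limit of short slots.

**Comparison with a common rate.** Table I shows a two-hour video and four classes. The conventional design encodes the whole broadcast for the weakest class. It would need four times the bandwidth to match the last row.

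*Table I. Waiting times in seconds*

| Capacity $c_k/r$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| Common rate, by (1) | 1127 | 1127 | 1127 | 1127 |
| Prefix-masked delivery, by (12) | 1127 | 134 | 17.9 | 2.4 |

**Comparison with separate protection.** Call a scheme *segment-wise* if a fixed schedule assigns every channel input to one chunk, and the input depends only on that chunk. This allows a different amount of redundancy for each chunk.

Let the waiting times be optimal, so that $\Phi(0,d_k)=c_k$. Suppose that chunk $m$ is assigned $n\gamma_m$ inputs per slot on average. Averaged over arrival slots, class $k$ learns at most $n\gamma_mc_kT_{k,m}$ bits about it before its deadline. Fano's inequality therefore requires $\gamma_m\ge\rho_m(0,d_k)/c_k$. A segment-wise scheme thus needs at least

$$
\Gamma=\sum_m\max_k\frac{\rho_m(0,d_k)}{c_k}
$$

times the bandwidth used in Theorem 1. Put $\alpha_k=c_k/r$ and $y_k=1/(e^{\alpha_k}-1)$. For short slots,

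$$
\Gamma\to\int_0^1\max_k\frac{dx}{\alpha_k(x+y_k)}.
$$

For the classes in Table I, this factor is about $1.57$.

**Impact of the number of classes.** Let $\alpha_k=A^k$ with $A>1$, and set $\alpha_0=0$ and $y_0=1$. On the interval $[y_k,y_{k-1}]$, the $k$-th function alone contributes

$$
\frac1{\alpha_k}\ln\frac{y_{k-1}+y_k}{2y_k}\ge\frac{\alpha_k-\alpha_{k-1}-\ln2}{\alpha_k}.
$$

The right side tends to $1$ as $A\to\infty$. Also $\Gamma\le K$, since each of the $K$ functions integrates to $1$. Hence $\Gamma\to K$. For widely separated channels, separate protection is asymptotically no better than giving each class its own broadcast, whereas prefix masking serves all classes in the bandwidth of one.

## VI. Conclusion

For equal caches, we have determined the capacity region of proactive VoD over discrete memoryless and Gaussian broadcast channels. The classes interact only through the input distribution, because the part of a video that a client has already decoded serves as side information for the rest. We have also obtained the exact regions for equal waiting times and for equal channels.

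When channels, caches and waiting times all differ, we have located the region only to within the peak playback rate. Our model also assumes that the classes' waiting times differ by the same amount for every video, and that blocks are long and buffers unlimited. Removing these restrictions, and treating the reactive system, remain open.

## Appendix A: Proof of Lemma 1

Fix a scheme with parameter $\varepsilon$ and a class $k$. Let $Y_s$ be the output of its channel in slot $s$, and let $Y_s^\tau=(Y_s,\dots,Y_{s+\tau-1})$. Define

$$
z_{m,\tau}(s)=\frac1nI(W_m;Y_{s+\tau-1}\mid Y_s^{\tau-1},W_{<m})\ge0.
$$

This quantity depends on the class only through its channel. The chain rule gives

$$
\sum_{\tau\le T}z_{m,\tau}(s)=\frac1nI(W_m;Y_s^T\mid W_{<m})\le w_m+\varepsilon \tag{13}
$$

and

$$
S_m(\tau;s):=\sum_{i\ge m}z_{i,\tau}(s)=\frac1nI(W_{\ge m};Y_{s+\tau-1}\mid Y_s^{\tau-1},W_{<m}).
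$$

*Monotonicity.* Given the library, the outputs of different slots are independent. Hence

$$
\begin{aligned}
nS_m(\tau+1;s)&\le I(W_{\ge m},Y_s;Y_{s+\tau}\mid Y_{s+1}^{\tau-1},W_{<m})\\
&=I(W_{\ge m};Y_{s+\tau}\mid Y_{s+1}^{\tau-1},W_{<m})=nS_m(\tau;s+1).
\end{aligned} \tag{14}
$$

*Channel constraint.* For finite alphabets, let $P_s$ be the average input distribution in slot $s$. Memorylessness and the concavity of $I_k$ give

$$
S_1(1;s)\le I_k(P_s). \tag{15}
$$

For Gaussian channels, (15) holds with $P_s$ replaced by the Gaussian input of full power.

*Cache constraint.* Let $F_m=(W_{<m},Y_s^{T_{k,m}})$ for $m\le N$, and $F_{N+1}=(F_N,W_N)$. Since the deadlines are nondecreasing, $F_{m+1}$ determines $(F_m,W_m)$. By Fano's inequality, $H(W_m\mid F_m,Z_k)\le n\eta$, where $\eta\to0$ as $\varepsilon\to0$. Therefore

$$
H(W_m\mid F_m)\le I(W_m;Z_k\mid F_m)+n\eta\le H(Z_k\mid F_m)-H(Z_k\mid F_{m+1})+n\eta .
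$$

The chunks are independent, so the left side equals $H(W_m)-n\sum_{\tau\le T_{k,m}}z_{m,\tau}(s)$. Summing over $m$ yields

$$
\sum_m\Big(w_m-\sum_{\tau\le T_{k,m}}z_{m,\tau}(s)\Big)\le C_k+(N+1)\varepsilon+N\eta. \tag{16}
$$

*Averaging.* Average (13)–(16) over $s=1,\dots,\lceil1/\varepsilon\rceil$. All entries are bounded by (13), so the shift of $s$ in (14) changes the average by $O(\varepsilon)$. By concavity, the average of (15) is at most $I_k(\bar P)$, where $\bar P$ is the average of the $P_s$. This distribution does not depend on $k$.

Finally, let $\varepsilon\to0$ along a sequence on which $\bar P$ and all $K$ averaged arrays converge. The limits satisfy (3)–(6). ∎

## Appendix B: Proof of Proposition 2

*Code construction.* Fix $\theta\in(0,1)$ and let $n\to\infty$. The sizes are as follows.

- Chunk $m$ has $\lfloor\theta^2nw_m\rfloor$ bits.
- Class $k$ caches all but the last $\lfloor\theta^2nv_m(C_k)\rfloor$ bits of chunk $m$. This takes at most $nC_k+N$ bits in total.
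- Subchannel $j$ has $n_j=\lfloor n\beta_j\rfloor$ channel uses per slot.
- Packet $(j,g)$ has $\lfloor\theta n\beta_j\delta_g\rfloor$ bits.

The broadcast has period $\Pi$. For each slot of the period and each $(j,g)$, draw a uniformly random function from the values of chunk $m_{j,g}$ to the values of packet $(j,g)$. For each slot of the period and each $j$, draw one codeword of length $n_j$ for every tuple of $G$ packets, with entries i.i.d. from $P$. All these choices are independent.

In the Gaussian case, reduce the variance of $P$ slightly, keeping $\theta\sum_m\rho_m^k<I_k(P)$ for all $k$. Replace the input of any slot that violates the power constraint by zeros. The probability that this happens within a period tends to zero, so we may analyze the unmodified code.

*The test.* Fix a class $k$, with $\rho^k=\rho^{(g)}$, and put $R=\delta_1+\dots+\delta_g=\sum_m\rho_m^k$. Choose $\gamma$ with $\theta R<\gamma<I_k(P)$. A codeword of subchannel $j$ *passes* if its information density with the received block is at least $n_j\gamma$.

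By the law of large numbers, the transmitted codeword passes with probability tending to one. Any other codeword is independent of the received block. It passes with probability at most $2^{-n_j\gamma}$, by Markov's inequality applied to the likelihood ratio.

*Lists.* Fix an arrival slot and a chunk $m$ with $v_m(C_k)>0$. Put $T=T_{k,m}$, and suppose that the client is given the true value of $W_{<m}$.

Call subchannel $j$ *relevant* if $m_{j,h}=m$ for some $h\le g$. For such a subchannel, consider the packets that are hashes of chunk $m$. Let $a_j$ be their total length in bits in layers $h\le g$, and $e_j$ their total length in layers $h>g$. By (11),

$$
\sum_{j\text{ relevant}}a_j\ge\theta n\rho^k_m-JG. \tag{17}
$$

By (10), every other packet of a relevant subchannel in a layer $h>g$ is a hash of a chunk earlier than $m$. The client can compute these packets. At most $2^{\theta n\beta_jR+e_j}$ tuples agree with them.

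For each relevant $j$ and each of the $T$ slots, the client lists the agreeing tuples whose codewords pass. The expected number of wrong entries in one list is at most

$$
2^{\theta n\beta_jR+e_j-n_j\gamma}=o(2^{e_j}).
$$

There are at most $JT$ lists. With probability tending to one, each of them contains the transmitted tuple and has at most $2^{e_j+1}$ entries. Call this event $E$.

*Decoding the chunk.* The client looks for a value of $W_m$ that agrees with its cache and whose $a_j+e_j$ hash bits match some entry in every list. On $E$, the true value qualifies.

Condition on the library. The lists depend on the hash functions only through their values at the true chunks. The hashes of a wrong value of $W_m$ are therefore uniform and independent of the lists. They are also independent across the lists, because $T\le\Pi$.

On $E$, a wrong value matches a given list of subchannel $j$ with probability at most

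$$
2^{e_j+1}\,2^{-(a_j+e_j)}=2^{1-a_j}.
$$

By (17) and the union bound, some wrong value matches all the lists with probability at most

$$
2^{\theta^2nv_m(C_k)-\theta nT\rho^k_m+TJ(G+1)}.
$$

This tends to zero, since $T\rho_m^k\ge v_m(C_k)>0$ and $\theta<1$.

*Completion.* The actual client uses its own estimates of $W_{<m}$. They are available in time, because the deadlines are nondecreasing. Its first wrong estimate is an error of the decoder just analyzed.

There are only $KN\Pi$ combinations of class, chunk and arrival phase. The expected sum of their error probabilities tends to zero, so some choice of hashes and codebooks makes all of them small. Taking $\theta$ close to $1$ proves achievability. ∎

## Appendix C: Proof of Theorem 2b)

Choose an integer $q\ge\max_k\Phi(C_k,d_k)$. Give class $k$ an erasure channel on $q$-bit symbols with reception probability $p_k=\Phi(C_k,d_k)/q$. Its capacity is exactly $\Phi(C_k,d_k)$, so (7) holds for the uniform input. We assume that the pairs are achievable and show that the profiles are nested.

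*Step 1: the first column of the array is the profile.* Take the array of class $k$ constructed in Appendix A. Every inequality in (9), and hence in (8), is an equality. The deadlines are distinct, so the minimizer used in (9) is unique, and $u_m=v_m(C_k)$.

Equality in (8) gives $A_{m+1}(T_m)=A_{m+1}(T_{m+1})$ for $m<N$. These are averages of the nonincreasing sequence $S_{m+1}(\tau)$ over initial intervals of different lengths. The sequence is therefore constant for $\tau\le T_{m+1}$. Equality in (9) also gives $A_1(T_1)=S_1(1)$. Thus $A_m(T_m)=S_m(1)$ for every $m$, and (8) yields

$$
z_{m,1}=S_m(1)-S_{m+1}(1)=\rho_m(C_k,d_k). \tag{18}
$$

*Step 2: dependence on the reception probability.* Consider one slot of any scheme, with inputs $x_1,\dots,x_n$. Let $Y^{(p)}$ be its output under reception probability $p$. By data processing, $I(W_m;Y^{(p)}\mid W_{<m})$ is nondecreasing in $p$.

Let $B$ be the random set of received positions. The inputs are functions of the library, so

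$$
f_m(p):=I(W_{\ge m};Y^{(p)}\mid W_{<m})=\mathbb E_B\,H(x_B\mid W_{<m}).
$$

Differentiating gives

$$
f_m'(p)=\sum_{i=1}^n\mathbb E_B\,H(x_i\mid x_{B\setminus\{i\}},W_{<m}).
$$

This is nonincreasing in $p$, because conditioning reduces entropy. Hence $f_m$ is concave, and $f_m(0)=0$.

These monotonicity and concavity inequalities, at the points $0,p_1,\dots,p_K$, survive the averaging and the limit in Appendix A. By (18), the profiles increase coordinatewise with $p_k$, and equal values of $p_k$ give equal profiles.

The profile of class $k$ has total $qp_k$. The tails of the normalized increments are therefore $1/q$ times the successive chord slopes of the limiting values of $f_m/n$. By concavity they are nonincreasing, so the profiles are nested. ∎

## Appendix D: Proof of Theorem 3

Let $z$ be a feasible array. For $u\in(0,S_1(1)]$ and $\tau\le\Pi$, put

$$
\mu_\tau(u)=\max\{m:S_m(\tau)\ge u\},
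$$

with value $0$ if there is no such $m$. By (4), $\mu_\tau(u)$ is nonincreasing in $\tau$.

Cut $(0,S_1(1)]$ into finitely many intervals on which all $\mu_\tau$ are constant. Let interval $j$ have length $\beta_j$ and values $\mu_{j,\tau}$. Then

$$
\sum_j\beta_j\le c,\qquad \sum_{j:\,\mu_{j,\tau}=m}\beta_j=z_{m,\tau}. \tag{19}
$$

*Broadcast.* Fix $\theta\in(0,1)$ and give chunk $m$ a length of $\lfloor\theta nw_m\rfloor$ bits. For each $(j,\tau)$ with $\mu_{j,\tau}\ge1$, reserve a piece of $q_j=\lfloor\theta n\beta_j\rfloor$ bits of chunk $\mu_{j,\tau}$. By (3) and (19), the pieces can be chosen disjoint.

Regard piece $(j,\tau)$ as the coefficient of $\xi^{\tau-1}$ in a polynomial over the field with $2^{q_j}$ elements. For large $n$, this field has at least $\Pi$ elements. In each slot, carousel $j$ sends one evaluation of its polynomial, cycling through $\Pi$ distinct points. The total rate is at most $\theta c$, so one channel code per slot delivers all evaluations with vanishing error probability.

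*Caches.* Class $k$ stores all unreserved bits and every piece $(j,\tau)$ with $\tau>T_{k,\mu_{j,\tau}}$. By (6) and (19), this takes at most $\theta nC_k+O(1)$ bits.

*Decoding.* Along the pieces of carousel $j$, the quantity $\tau-T_{k,\mu_{j,\tau}}$ increases with $\tau$. The uncached pieces, if any, are therefore those with $\tau\le\tau^*$ for some $\tau^*$.

After subtracting the cached terms, the client is left with a polynomial of degree less than $\tau^*$. It interpolates this polynomial from the first $\tau^*$ slots after its arrival. For every $\tau\le\tau^*$,

$$
\tau^*\le T_{k,\mu_{j,\tau^*}}\le T_{k,\mu_{j,\tau}},
$$

so each piece is decoded by the deadline of its chunk. Taking $\theta$ close to $1$ completes the proof. ∎
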